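\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title[Error profiles of hybrid CUR-type decompositions]{The possible error profiles of hybrid CUR-type tensor decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hybrid CUR-type decomposition of an order-$d$ tensor builds its factors from original fibers in a set $T$ of modes and leaves the other factors free. We determine how the least squared Frobenius error can depend on $T$. A nonzero set function arises in this way, for some tensor and some multilinear rank, if and only if it is positive, monotone and subadditive. An exact realization can require ranks of order $2^d/\sqrt d$. For $d\geq3$, relative accuracy $\varepsilon$ is attained with ranks polynomial in $d$, $1/\varepsilon$ and the ratio of the extreme values. The least squared error with fibers in all modes is at most $\lceil d/t\rceil$ times its mean over the sets of $t$ modes, and this is sharp. For $d\geq3$, the hybrid algorithm based on pivoted QR and the SVD is not even monotone: the errors of its $2^d$ variants can occur in any order.
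\end{abstract}

\maketitle

\section{Introduction}

A rank-$r$ approximation of a matrix can be built from singular vectors, from columns, from rows, or from both columns and rows. These four choices give the truncated SVD, two one-sided interpolatory decompositions, and the CUR decomposition. For a tensor of order $d$ in the Tucker format there are $2^d$ such choices. One selects a set $T$ of modes and requires the factor matrices in those modes to consist of fibers of the tensor.

Most of the literature treats the case where $T$ contains all modes. The higher order interpolatory decomposition (HOID) is analyzed in~\cite{Sai}, and further error bounds are given in~\cite{CHHN,CWW}. In~\cite{CK} dimension-independent bounds are derived from the column selection theorem of~\cite{DRVW}. At the other end, $T=\emptyset$, the quasi-optimality factor of the truncated higher order SVD (HOSVD) is shown to be sharp in~\cite{FG}. The intermediate, \emph{hybrid}, decompositions were proposed by Begovi\'c Kova\v{c}~\cite{BK}, and a randomized version is studied in~\cite{CWX}. From a comparison of upper bounds and from experiments, it is concluded in~\cite{BK} that the hybrid method is more accurate than the full CUR-type method, and that its advantage grows as $d$ grows and as $t=|T|$ decreases.

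\textbf{Motivation for the error profile:}
A bound for one set $T$ does not tell us how the errors for different sets compare on the same tensor. We therefore study the whole function $T\mapsto\varphi(T)$, where $\varphi(T)$ is the least squared error with fibers kept in the modes of $T$. It is easy to see that
\begin{equation}\label{eq:laws}
\varphi(T)\leq\varphi(T\cup S)\leq\varphi(T)+\varphi(S)\qquad\text{for all }T,S.
\end{equation}
Our main result is the converse. Every positive function satisfying~\eqref{eq:laws} is attained exactly by a real tensor at every sufficiently large rank, and the relative errors can be made as small as we wish. Hence every comparison of optimal hybrid errors that holds for all tensors and all ranks with $\varphi(\emptyset)>0$ follows from~\eqref{eq:laws}. In particular, the advantage of keeping only $t$ modes, measured against the mean over the choices of those modes, can be as large as $\lceil d/t\rceil$ and no larger. For symmetric tensors and equal ranks the bound improves to $d/t$, which is sharp for $d\geq3$. We do not describe the profiles that occur at one fixed small rank.

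The result is in the spirit of the theorem that GMRES can have any nonincreasing convergence curve~\cite{GPS}. A related inverse problem, for the singular values of the unfoldings, is studied in~\cite{HU}. We know of no earlier result of this kind for CUR-type decompositions.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the construction, the characterization, upper and lower bounds on the ranks it requires, and the symmetric case. In Section~\ref{sec:examples} we turn from optimal errors to the algorithm of~\cite{BK}. Section~\ref{sec:matrix} specializes the characterization to matrices.

\section{Preliminaries and notation}\label{sec:prelim}

We follow the conventions of~\cite{KB}. Let $d\geq2$ and $[d]=\{1,\ldots,d\}$. For $\calA\in\C^{n_1\times\cdots\times n_d}$, the columns of the \emph{unfolding} $A_{(i)}$ are the mode-$i$ \emph{fibers}, and $G_i(\calA)=A_{(i)}A_{(i)}^*$ is the mode-$i$ \emph{Gram matrix}. All norms are Frobenius norms, $\otimes$ is the outer product, and $e_k$ is a coordinate vector. A \emph{direct sum} places tensors on index sets that are disjoint in every mode.

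All projections are orthogonal. If $P_i$ is a projection in mode $i$, we write $P_i\calA$ for $\calA\times_iP_i$. Projections in different modes commute, and any two commuting projections $\Pi,\Pi'$ on the tensor space satisfy
\begin{equation}\label{eq:split}
\begin{aligned}
\|\calA-\Pi\Pi'\calA\|^2&=\|\calA-\Pi\calA\|^2+\|\Pi(I-\Pi')\calA\|^2\\
&\leq\|\calA-\Pi\calA\|^2+\|\calA-\Pi'\calA\|^2.
\end{aligned}
\end{equation}
This is the inequality behind~\cite[Lemma 2.1]{Sai}.

\subsection{Hybrid decompositions and their profile}

Fix ranks $(r_1,\ldots,r_d)$. By \emph{rank $r$} we mean $r_1=\cdots=r_d=r$. If $P_i$ projects onto the range of the $i$th factor matrix, the best core tensor gives the squared error
\begin{equation}\label{eq:error}
\|\calA-P_1\cdots P_d\calA\|^2.
\end{equation}
From now on we call~\eqref{eq:error} simply the \emph{error}. It does not increase when the range of some $P_i$ is enlarged, in particular when $P_i$ is replaced by $I$. If $\operatorname{rank}P_i\leq r_i$, the error is at least $\tau_i$, the sum of the eigenvalues of $G_i(\calA)$ other than the $r_i$ largest.

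For $T\subseteq[d]$, let $\varphi(T)$ be the minimum of~\eqref{eq:error} over projections with $\operatorname{rank}P_i\leq r_i$ such that, for $i\in T$, the range of $P_i$ is spanned by mode-$i$ fibers of $\calA$. We call $\varphi$ the \emph{error profile} of $\calA$. Thus $\varphi(\emptyset)$ is the best Tucker error and $\varphi([d])$ is the best CUR-type error.

We call a function $f$ on the subsets of $[d]$ \emph{admissible} if it is positive, monotone and subadditive, that is, if $f>0$ and $f$ satisfies~\eqref{eq:laws}. In that case
\begin{equation}\label{eq:cover}
f(T)\leq f(S_1)+\cdots+f(S_k)\qquad\text{whenever }k\geq1\text{ and }T\subseteq S_1\cup\cdots\cup S_k.
\end{equation}

\section{Tensors with a prescribed profile}\label{sec:main}

Given an admissible $f$, we build a tensor with one rank-one term of squared norm $f(S)$ for each $S\subseteq[d]$, and choose the rank so that every mode must give up one direction. A free mode can give up any of these terms. A mode $i$ that uses fibers can give up the term $S$ without a penalty only if $i\in S$. Several modes can share one loss, so the best approximation corresponds to a cheapest cover of $T$. By~\eqref{eq:cover}, its cost is $f(T)$.

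The penalty comes from a tensor version of the simplex example in~\cite[Proposition 3.3]{DRVW}. Let $L\geq2$, index the coordinates of $\C^L$ by the residues modulo $L$, and put
$$u=L^{-1/2}(1,\ldots,1)^*,\qquad g_c=e_c-L^{-1/2}u.$$
Then $g_c\perp u$ and $g_c^*g_{c'}=\delta_{cc'}-1/L$. Define the symmetric tensor
$$\calH_L(x_1,\ldots,x_d)=L^{-(d-2)/2}\Big(\mathbf 1[x_1+\cdots+x_d\equiv0\bmod L]-\frac1L\Big).$$
In each mode its fibers are the vectors $L^{-(d-2)/2}g_c$, each repeated $L^{d-2}$ times. Hence $G_i(\calH_L)=I-uu^*$. For $w,M>0$, the fibers of
$$\calB(w,L)=\sqrt w\,u^{\otimes d}+M\calH_L$$
are, up to a common factor, the vectors
\begin{equation}\label{eq:v}
v_c=\sqrt{w/L}\,u+Mg_c.
\end{equation}
With $h_c=\sqrt{wL}\,g_c$ we have
\begin{equation}\label{eq:normal}
(u+h_c/M)^*v_{c'}=\sqrt{wL}\,\delta_{cc'},\qquad\|h_c\|^2=(L-1)w.
\end{equation}
So the $v_c$ are linearly independent, and $u+h_c/M$ is the normal, within their span, of the hyperplane obtained by omitting $v_c$. The same holds if the vectors $g_c$ are moved to a second copy of $\C^L$.

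Now let $f$ be admissible. Put
\begin{equation}\label{eq:mu}
\mu=\max_i f(\{i\}),\qquad\mu_0=\min_i f(\{i\}),
\end{equation}
$L_\emptyset=\lfloor\mu/f(\emptyset)\rfloor+2$, and $L_S=L=\lfloor\mu/\mu_0\rfloor+2$ for $S\neq\emptyset$. Then
\begin{equation}\label{eq:penalty}
(L_S-1)f(S)>\mu\qquad\text{for all }S\subseteq[d].
\end{equation}
Set $\calB_\emptyset=\calB(f(\emptyset),L_\emptyset)$. For $S\neq\emptyset$, use two copies of $\C^L$ in each mode and set
$$\calB_S=\sqrt{f(S)}\,u^{\otimes d}+M\sum_{j\notin S}\calH_L^{(j)}.$$
Here $u^{\otimes d}$ lies in the first copy in every mode, and $\calH_L^{(j)}$ is $\calH_L$ placed in the second copy in mode $j$ and in the first copy in the other modes. Let $r$ be any integer with
\begin{equation}\label{eq:rank}
r\geq\frac{\mu}{f(\emptyset)}+6\cdot2^d\,\frac{\mu}{\mu_0}.
\end{equation}
The direct sum of all $\calB_S$ has size $L_\emptyset+2L(2^d-1)\leq r$ in each mode. The mode-$i$ rank of $\calB_S$ depends only on $|S|$ and on whether $i\in S$, so all unfoldings of the direct sum have the same rank. Append $1\times\cdots\times1$ blocks with entry $M$ until this rank is $r+1$, and call the result $\calA_f$. At least one block is appended, so $\|\calA_f\|\geq M$.

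\subsection{Error analysis}

We first compute the cost of giving up one slightly tilted direction in each of several modes.

\begin{Lemma}\label{lem:limit}
Let $u_\omega$ be finitely many orthonormal vectors, let $\calD=\sum_\omega\sqrt{w_\omega}\,u_\omega^{\otimes d}$, and let $\calK$ satisfy $\calK\times_iu_\omega^*=0$ for all $i$ and $\omega$. For each $i\in T$ fix $\omega_i$ and a vector $z_i$ orthogonal to all $u_\omega$, and let $N_i$ project onto the line through $u_{\omega_i}+z_i/M$. Then $\calA=\calD+M\calK$ satisfies
\begin{equation}\label{eq:limit}
\lim_{M\to\infty}\Big\|\calA-\prod_{i\in T}(I-N_i)\calA\Big\|^2
=\sum_{\omega\in\{\omega_i:\,i\in T\}}w_\omega+\sum_{i\in T}\|\calK\times_iz_i^*\|^2.
\end{equation}
If all $z_i$ vanish, the equality holds for every $M$, without the limit.
\end{Lemma}

\begin{proof}
We have $N_i\to u_{\omega_i}u_{\omega_i}^*$ and $MN_i\calK\to\calK\times_i(u_{\omega_i}z_i^*)$. A product of two or more of the $N_i$ maps $\calK$ to a tensor of norm $O(M^{-2})$. Hence the residual tends to
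$$\sum_{\omega\in\{\omega_i:\,i\in T\}}\sqrt{w_\omega}\,u_\omega^{\otimes d}+\sum_{i\in T}\calK\times_i(u_{\omega_i}z_i^*).$$
Let $\Lambda$ be the span of the $u_\omega$. The first sum lies in $\Lambda$ in every mode. The $i$th term of the second sum lies in $\Lambda$ in mode $i$ and in $\Lambda^\perp$ in the other modes. So all terms are mutually orthogonal, which gives~\eqref{eq:limit}. If all $z_i$ vanish, then $N_i\calK=0$ and the residual equals the first sum.
\end{proof}

\begin{Theorem}\label{tm:main}
Let $d\geq2$. A function $f$ on the subsets of $[d]$ is the error profile of some tensor at some multilinear rank if and only if it is identically zero or admissible. If $f$ is admissible and $r$ satisfies~\eqref{eq:rank}, then the real tensor $\calA_f$ has profile $f$ at rank $r$ for all sufficiently large $M$.
\end{Theorem}

\begin{proof}
A profile is monotone by definition. To prove subadditivity, use projections that are optimal for $S$ in the modes of $S$, and projections that are optimal for $T$ in all other modes. This choice is allowed for $T\cup S$, and by~\eqref{eq:split} its error is at most $\varphi(S)+\varphi(T)$. If $\varphi(\emptyset)=0$, then $\operatorname{rank}A_{(i)}\leq r_i$ for all $i$, and so $\varphi$ vanishes identically. Any rank-one tensor has this profile.

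Now let $f$ be admissible and $M^2>f([d])$. Write $u_S$ for the vector $u$ of the block $\calB_S$. Then $\calA_f=\calD+M\calK$ as in Lemma~\ref{lem:limit}, with $w_S=f(S)$. The nonzero mode-$i$ fibers fall into the following groups, whose spans are mutually orthogonal.
\begin{itemize}
\item[(a)] For each $S\ni i$, a group of multiples of $u_S$.
\item[(b)] For each $S\not\ni i$, a group of multiples of the $L_S$ vectors~\eqref{eq:v} with $w=f(S)$. If $S\neq\emptyset$, the vectors $g_c$ lie in the second copy.
\item[(c)] The remaining fibers, which come from the terms $M\calH_L^{(j)}$ with $j\neq i$ and from the appended blocks. On their span, $G_i(\calA_f)\succeq M^2I$.
\end{itemize}
The $u_S$ are eigenvectors of $G_i(\calA_f)$ with eigenvalues $f(S)$, and all other nonzero eigenvalues are at least $M^2$. Hence $\varphi(\emptyset)\geq\tau_1=f(\emptyset)$.

Let $V_i$ be the range of the mode-$i$ unfolding, so $\dim V_i=r+1$. Projecting onto $V_i\cap u_T^\perp$ in every mode removes exactly the term $\sqrt{f(T)}\,u_T^{\otimes d}$. For $i\in T$ this subspace is spanned by fibers, by~(a). Therefore $\varphi(T)\leq f(T)$ for all $T$.

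It remains to prove $\varphi(T)\geq f(T)$ for $T\neq\emptyset$. For a lower bound we may take $P_i=I$ for $i\notin T$, and assume for $i\in T$ that the selected fibers span a hyperplane of $V_i$. Such a hyperplane contains all groups but one, so its normal lies in the span of a single group. If this is the group~(c) for some $i$, the error is at least $M^2$. Otherwise, by~\eqref{eq:normal}, the normal is $u_{S_i}+z_i/M$ for some set $S_i$, where
$$z_i=0\quad\text{if }i\in S_i,\qquad
\|\calK\times_iz_i^*\|^2=\|z_i\|^2=(L_{S_i}-1)f(S_i)\quad\text{if }i\notin S_i.$$
Let $B=\{i\in T:i\notin S_i\}$. If $B$ is empty, the sets $S_i$ cover $T$. By Lemma~\ref{lem:limit} the error equals the sum of $f$ over the distinct sets $S_i$, which is at least $f(T)$ by~\eqref{eq:cover}. If $B$ is not empty, Lemma~\ref{lem:limit} and~\eqref{eq:penalty} show that the error tends to a limit strictly greater than
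$$\sum_{S\in\{S_i:\,i\in T\}}f(S)+\sum_{i\in B}f(\{i\})\geq f(T).$$
There are finitely many choices of $T$, $S_i$ and $z_i$. So for all large $M$, each of them gives an error of at least $f(T)$.
\end{proof}

For example, take $f(T)=1$ for $T\neq[d]$ and $f([d])=2$. On the resulting tensor, fibers can be kept in any $d-1$ modes with no loss of accuracy, while keeping them in all modes doubles the error. The theorem also gives the largest possible average advantage of the hybrid format.

\begin{Corollary}\label{cor:gain}
Let $1\leq t\leq d$, and let $\bar\varphi_t$ be the mean of $\varphi(T)$ over the sets with $|T|=t$. Then
$$\bar\varphi_t\leq\varphi([d])\leq\lceil d/t\rceil\,\bar\varphi_t.$$
For every $d$ and $t$, each bound is attained by a nonzero profile.
\end{Corollary}

\begin{proof}
The first bound is monotonicity. For the second, cover $[d]$ by $\lceil d/t\rceil$ sets of size $t$, apply subadditivity, and average over all permutations of the modes. Equality holds for the admissible functions $f(T)=1$ and $f(T)=\max\{1,\lceil|T|/t\rceil\}$, respectively.
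\end{proof}

\subsection{Required ranks}

The first term in~\eqref{eq:rank} is optimal up to an additive constant. In the worst case, the factor $2^d$ in the second term is optimal up to $O(\sqrt d)$.

\begin{Theorem}\label{tm:lower}
\begin{itemize}
\item[(i)] If an admissible $f$ is a profile at rank $r$, then $r\geq\mu/f(\emptyset)-2$, with $\mu$ as in~\eqref{eq:mu}.
\item[(ii)] Let $k=\lceil d/2\rceil$, and let $f(T)=1$ for $|T|\leq k$ and $f(T)=2$ for $|T|>k$. If this admissible function is a profile at ranks $(r_1,\ldots,r_d)$, then $r_i\geq\binom{d-1}{k-1}-1$ for every $i$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) By~\cite[Theorem 1.3]{DRVW}, whose proof also applies over $\C$, every matrix has at most $r$ columns such that projection onto their span has a squared error of at most $r+1$ times the best rank-$r$ squared error. Use these columns of $A_{(i)}$ in mode $i$, and projections optimal for $\emptyset$ in the other modes. By~\eqref{eq:split},
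$$\varphi(\{i\})\leq(r+1)\tau_i+\varphi(\emptyset)\leq(r+2)\varphi(\emptyset).$$

(ii) For each set $S$ of size $k$, fix optimal projections $P_1^S,\ldots,P_d^S$. Their residual $\calE_S$ has norm $1$. Take two such sets $S\neq S'$ and $j\in S'\setminus S$, and put $\Pi=\prod_{i\neq j}P_i^S$ and $N=I-P_j^{S'}$. The product $\Pi P_j^{S'}$ is allowed for $S\cup\{j\}$, so
$$2\leq\|\calA-\Pi\calA\|^2+\|\Pi N\calA\|^2\leq1+\|N\calA\|^2=1+\|N\calE_{S'}\|^2\leq2.$$
Equality throughout gives
\begin{equation}\label{eq:rigid}
P_j^{S'}\calE_{S'}=0,\qquad\Pi\calE_{S'}=\calE_{S'}.
\end{equation}
Since $k<d$, every $j\in S'$ is missing from some $S$. Thus the first identity holds for all $j\in S'$.

Fix $i$. For $S\ni i$, let $W_S\neq\{0\}$ be the span of the mode-$i$ fibers of $\calE_S$. By~\eqref{eq:rigid}, the range of $P_i^S$ is orthogonal to $W_S$ and contains $W_{S'}$ for every other $S'\ni i$. So the $\binom{d-1}{k-1}$ spaces $W_S$ are mutually orthogonal, and all but one of them lie in a space of dimension at most $r_i$.
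\end{proof}

The exponential growth disappears if we allow a small relative deviation from $f$. The reason is that a fiber of negligible norm can still supply a useful direction.

Let $d\geq3$, let $\calX\in V^{\otimes d}$ with $V=\C^n$, and suppose that a finite list of vectors in $V$ is given for each mode. Add $m$ new indices in every mode and pad $\calX$ with zeros. To \emph{attach} a vector $v$ from the $i$th list, write $\eta v$ into a mode-$i$ fiber whose $d-1$ fixed indices are all new. Here $\eta>0$, and different vectors go into different fibers. There is room for $m^{d-1}$ vectors per mode.

\begin{Lemma}\label{lem:attach}
Every mode-$i$ fiber of the resulting tensor is a fiber of $\calX$, an attached vector $\eta v$ from the $i$th list, or a vector orthogonal to $V$. As $\eta\to0$, the value $\varphi(T)$ tends to the least error for $\calX$ when, in each mode $i\in T$, both the fibers of $\calX$ and the vectors of the $i$th list may be selected.
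\end{Lemma}

\begin{proof}
A nonzero entry has either $d$ old indices or exactly one. An old and a new position in the same fiber differ by one in their number of old indices. Since $d\geq3$, they cannot both hold nonzero entries, and the first claim follows. The set of allowed projections does not depend on $\eta$, and their errors converge uniformly to the errors for $\calX$. Selected fibers orthogonal to $V$ have no effect on the projection of $\calX$.
\end{proof}

\begin{Theorem}\label{tm:poly}
Let $d\geq3$ and $0<\varepsilon\leq1$. Let $f$ be admissible and $\kappa=f([d])/f(\emptyset)$. There are an integer $r=O(d^4\varepsilon^{-3}\kappa\log(2\kappa))$ and a real tensor of size at most $3r$ in each mode whose profile at rank $r$ satisfies
$$|\varphi(T)-f(T)|\leq\varepsilon f(T)\qquad\text{for all }T\subseteq[d].$$
\end{Theorem}

\begin{proof}
We replace the $2^d$ separate rank-one terms by nearly disjoint subsets of a small pool of terms, using the polynomial designs of~\cite{NW}. Put $\theta=\varepsilon/2$. Round $f(S)$ up to the nearest number
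$$\tilde f(S)=f(\emptyset)(1+\theta)^{j(S)},\qquad j(S)\in\{0,\ldots,J-1\},$$
where $J=O(\theta^{-1}\log(2\kappa))$. Take a prime $q\in[d^2/\theta,2d^2/\theta]$. Let $\Omega=\{0,\ldots,J-1\}\times\mathbb F_q^2$ and $p=|\Omega|$. Give $\omega=(j,x,y)$ the weight $w_\omega=f(\emptyset)(1+\theta)^j/q$. The set
$$Q_S=\Big\{\Big(j(S),\,x,\,\sum_{i\in S}x^{i-1}\Big):x\in\mathbb F_q\Big\}$$
has $q$ points of equal weight and total weight $\tilde f(S)$. Two different sets $Q_S$ share fewer than $d$ points. So, among at most $d$ different sets, each shares at most a fraction $\theta$ of its points with the others. By~\eqref{eq:cover}, if $T\neq\emptyset$ and $S_i\ni i$ for $i\in T$, then
\begin{equation}\label{eq:union}
\sum_{\omega\in\bigcup_{i\in T}Q_{S_i}}w_\omega\geq(1-\theta)f(T).
\end{equation}

Let $L=\lceil\kappa\rceil+1$ and $r=pL-q$, which has the stated order. Let $\calX=\calD+M\calK$ be the direct sum of the tensors $\calB(w_\omega,L)$. Split $V=\C^{pL}$ into the span $\Lambda$ of the vectors $u_\omega$ and its orthogonal complement $H$, with projections $\Pi_\Lambda$ and $\Pi_H$. Then
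\begin{equation}\label{eq:gram}
G_i(\calX)=\sum_\omega w_\omega u_\omega u_\omega^*+M^2\Pi_H.
\end{equation}
Put $\Lambda_S=\operatorname{span}\{u_\omega:\omega\notin Q_S\}$ and $F_S=\Lambda_S\oplus H$, so that $\dim F_S=r$. Choose real bases of the spaces $F_S$, one vector at a time and independently of $M$, by the following rule.
\begin{itemize}
\item[($*$)] The $\Lambda$-component of a new basis vector of $F_S$ avoids every subspace that is spanned by some of the $u_\omega$ and some earlier $\Lambda$-components, unless that subspace contains $\Lambda_S$.
\end{itemize}
This is possible, since each step excludes only finitely many proper subspaces of $F_S$. Attach to $\calX$, in mode $i$, the bases of all $F_S$ with $S\ni i$. As $r\geq4$, we have $r^{d-1}\geq2^{d-1}r$, so $m=r$ new indices suffice. The size in each mode is $pL+r\leq3r$.

Let $\varphi_M(T)$ be the limit in Lemma~\ref{lem:attach}. Projecting onto $F_T$ in every mode gives $\varphi_M(T)\leq\tilde f(T)\leq(1+\theta)f(T)$. By~\eqref{eq:gram}, $\varphi_M(\emptyset)\geq f(\emptyset)$ for large $M$. We will show that
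\begin{equation}\label{eq:liminf}
\liminf_{M\to\infty}\varphi_M(T)\geq(1-\theta)f(T)\qquad\text{for }T\neq\emptyset.
\end{equation}
The theorem then follows by taking $M$ large and afterwards $\eta$ small.

Take optimal projections along a sequence of values of $M$ that attains the lower limit. Replace $P_i$ by $I$ for $i\notin T$. For $i\in T$, extend the selection to $r$ linearly independent vectors, which is possible because the fibers of $\calX$ span $V$. After passing to a subsequence, the positions of the selected vectors are fixed and each $P_i$ converges. The errors are bounded, so~\eqref{eq:gram} gives
\begin{equation}\label{eq:heavy}
\|(I-P_i)\Pi_H\|=O(1/M).
\end{equation}
Thus, for $i\in T$, the limiting range is $W_i\oplus H$ with $W_i\subseteq\Lambda$ and $\dim W_i=p-q$.

Suppose first that for some $i\in T$ the selection omits at most one of the $L$ vectors~\eqref{eq:v} in each block. Then every block component of a vector in the kernel of $P_i$ is a multiple of some $u_\omega+h_c/M$. The Rayleigh quotient of~\eqref{eq:gram} at that vector tends to $Lw_\omega\geq Lf(\emptyset)/q$. The kernel has dimension $q$ in $V$, so the lower limit of the error is at least $Lf(\emptyset)\geq f(T)$.

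Otherwise, for every $i\in T$ some block has at least two omitted vectors. Fix $i\in T$. Let $a$ be the number of blocks with no omitted vector, and let $b$ be the number of selected attached vectors. Counting the selected vectors gives
$$pL-q\leq p(L-1)+a-1+b,\qquad\text{that is,}\qquad a+b>p-q.$$
The $a$ vectors $u_\omega$ of the complete blocks and the $b$ attached $\Lambda$-components all lie in $W_i$, so they are linearly dependent. List the $u_\omega$ first, and then the components in the order in which they were chosen. The first vector that depends on its predecessors comes from the basis of some $F_{S_i}$ with $S_i\ni i$. By~($*$), $W_i$ contains $\Lambda_{S_i}$. The dimensions agree, so $W_i=\Lambda_{S_i}$.

Finally, project the residual onto $\Lambda^{\otimes d}$. By~\eqref{eq:heavy}, $\Pi_\Lambda P_i\Pi_H=O(1/M)$ in every mode, so $M\calK$ contributes $O(M^{1-d})$. The contribution of $\calD$ tends to the sum of its terms with $\omega\in\bigcup_{i\in T}Q_{S_i}$. Now~\eqref{eq:union} gives~\eqref{eq:liminf}.
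\end{proof}

\subsection{Symmetric tensors}

For a symmetric tensor at rank $r$, the value $\varphi(T)$ depends only on $t=|T|$. We denote it by $\varphi_t$. Symmetry of the tensor imposes an additional law of diminishing increments, which holds up to the Tucker error $\varphi_0$.

\begin{Theorem}\label{tm:sym}
\begin{itemize}
\item[(i)] For every symmetric tensor and every rank $r$ there is a nondecreasing concave sequence $0=\ell_0,\ldots,\ell_d=\varphi_d$ with $\ell_t\leq\varphi_t\leq\ell_t+\varphi_0$. In particular, $\varphi_d\leq(d/t)\varphi_t$ for $1\leq t\leq d$.
\item[(ii)] For $d\geq3$, every positive nondecreasing concave sequence $f_0,\ldots,f_d$ is a limit of profiles of real symmetric tensors. In particular, the factor $d/t$ cannot be lowered.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Let $\ell_t$ be the minimum of $\|\calA-P_1\cdots P_t\calA\|^2$ over projections onto spans of at most $r$ fibers. This sequence is nondecreasing, and the two bounds on $\varphi_t$ follow from~\eqref{eq:split}. Let $1\leq t<d$, take a minimizer for $\ell_t$, and put $\Pi=P_1\cdots P_{t-1}$. Let $P_{t+1}$ be the matrix $P_t$ applied in mode $t+1$. By~\eqref{eq:split} and the symmetry of $\calA$,
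\begin{align*}
\ell_{t+1}-\ell_t&\leq\|\Pi(I-P_{t+1})\calA\|^2=\|\Pi(I-P_t)\calA\|^2\\
&=\ell_t-\|\calA-\Pi\calA\|^2\leq\ell_t-\ell_{t-1}.
\end{align*}
Concavity and $\ell_0=0$ give $\varphi_d=\ell_d\leq(d/t)\ell_t\leq(d/t)\varphi_t$.

(ii) Write $f_t=\min_k(a_k+b_kt)$ with finitely many $a_k>0$ and $b_k\geq0$. The function
$$\psi_L(\lambda)=\frac{L-2+\lambda^2+(L-2+\lambda)^2}{L},\qquad0\leq\lambda\leq1,$$
increases from a value at most $L-2$ to $L-1$. Hence there are $L_k\geq2$ and $\lambda_k\in[0,1]$ with $a_k\psi_{L_k}(\lambda_k)=b_k$. Let $\calX$ be the direct sum of the tensors $\calB(a_k,L_k)$, and let $r=\sum_kL_k-1$. For each block $k$, attach in every mode the vector
$$v'=\lambda_k\sqrt{a_k/L_k}\,u_k+Mg_0$$
of that block. Take all $d-1$ fixed indices equal to the $k$th new index, so that the tensor remains symmetric. We let $\eta\to0$, using Lemma~\ref{lem:attach}, and then $M\to\infty$.

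The normal of a hyperplane spanned by the available vectors lies in one block $k$, where $L_k-1$ independent vectors are selected. If these include both $v_0$ and $v'$, their span contains $u_k$, and the error is at least $M^2$. Otherwise the normal is $u_k+z/M$ with $z\perp u_k$. If $v'$ is not selected, then $\|z\|^2=a_k(L_k-1)\geq b_k$ by~\eqref{eq:normal}. If $v'$ is selected, the orthogonality conditions show that $\sqrt{L_k/a_k}\,z$ has one coordinate $-\lambda_k$, has $L_k-2$ coordinates $-1$, and has one coordinate $L_k-2+\lambda_k$. Then $\|z\|^2=b_k$.

Let $t\geq1$. For a lower bound, take $P_i=I$ in the free modes and hyperplanes in the other $t$ modes. Among the blocks that contain their normals, let $k$ have the least $b_k$. By Lemma~\ref{lem:limit}, the limiting error is at least $a_k+b_kt\geq f_t$. Conversely, for any $k$ the value $a_k+b_kt$ is attained in the limit by using block $k$ in all modes, with $\|z\|^2=b_k$ in the fiber modes and $z=0$ in the free modes. For $t=0$ and large $M$, the least error for $\calX$ is $\tau_1=\min_ka_k=f_0$. The last assertion follows by taking $f_t=\delta+t$ and letting $\delta\to0$.
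\end{proof}

\section{Examples for the hybrid algorithm}\label{sec:examples}

The algorithm of~\cite{BK} does not minimize~\eqref{eq:error}. For $i\in T$ it takes the first $r_i$ columns selected by QR with column pivoting (PQR) of $A_{(i)}$. For $i\notin T$ it takes the $r_i$ leading left singular vectors of $A_{(i)}$. Let $\gamma(T)$ be its error. Then $\gamma([d])$ is the error of HOID and $\gamma(\emptyset)$ is the error of the truncated HOSVD. For $d\geq3$, no ordering of these errors holds in general.

\begin{Theorem}\label{tm:alg}
Let $d\geq3$.
\begin{itemize}
\item[(i)] For every nonnegative function $c$ on the subsets of $[d]$ there is a real tensor $\calA$ such that, at rank $1$, $\gamma(T)=\|\calA\|^2-c(T)$ for all $T$. Thus the $2^d$ errors can occur in any order.
\item[(ii)] For all tensors and ranks, $\gamma(T)\leq(d-|T|+1)\,\gamma([d])$. At rank $2$, this bound is approached for all nonempty $T$ simultaneously.
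\end{itemize}
\end{Theorem}

\begin{proof}
(i) In $V=\C^3$ put $a=e_1$ and $b=(e_2+e_3)/\sqrt2$. Let $\calX_T$ be the outer product with factor $b$ in the modes of $T$ and factor $a$ in the other modes. These $2^d$ tensors are orthonormal. Put $\calX=\sum_T\sqrt{c(T)}\,\calX_T$ and $s=\|\calX\|^2+1$. With $\eta=1$, attach in mode $i$ the three columns of $(sI-G_i(\calX))^{1/2}$, the vector $\sqrt{2s}\,b$, and three copies of $\sqrt s\,a$. Give each of these $7d$ vectors its own new index, used as all $d-1$ fixed indices. Call the result $\calA$.

On $V$ we have $G_i(\calA)=sI+2s\,bb^*+3s\,aa^*$. On the new indices, $G_i(\calA)$ is diagonal with entries at most $2s$, and the off-diagonal blocks vanish. So the largest eigenvalue is simple, with eigenvector $a$. Every entry of an attached vector has square at most $s$. Hence all mode-$i$ fibers other than $\sqrt{2s}\,b$ have squared norm at most $s$, and PQR selects the direction $b$. The algorithm therefore returns $\sqrt{c(T)}\,\calX_T$.

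(ii) Let $P_i$ be the PQR projections. By~\eqref{eq:split},
$$\gamma(T)\leq\Big\|\calA-\prod_{i\in T}P_i\calA\Big\|^2+\sum_{j\notin T}\tau_j,$$
and each of these $d-|T|+1$ terms is at most $\gamma([d])$.

For sharpness we modify the example in~\cite[Definition 3.1]{FG}, spreading its largest entry so that PQR passes over it. Let $0<\delta<1$, $v=(e_3+e_4)/\sqrt2$, and
$$\calA=\sqrt{1+\delta}\,v^{\otimes d}+\sum_{j=1}^de_1^{\otimes(j-1)}\otimes e_2\otimes e_1^{\otimes(d-j)}.$$
In each mode the nonzero fibers are $d-1$ copies of $e_1$, one copy of $e_2$, and multiples of $v$ of squared norm $(1+\delta)2^{1-d}<1$. Thus PQR selects $e_1,e_2$. The Gram matrix is $(d-1)e_1e_1^*+(1+\delta)vv^*+e_2e_2^*$, so the SVD selects $e_1,v$. For $T\neq\emptyset$ the algorithm loses the first term and the summands with $j\notin T$. Hence $\gamma(T)=1+\delta+d-|T|$, while $\gamma([d])=1+\delta$.
\end{proof}

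In the last example the error grows strictly as the number of modes with preserved fibers goes from $d$ down to $1$. This is the reverse of the trend observed in~\cite{BK}. In both examples the relative error can be made arbitrarily small without changing $\gamma$, by appending one large diagonal entry and raising the rank by one.

\section{Matrix case}\label{sec:matrix}

Let $d=2$ and $r_1=r_2=r$. Then $\varphi(\emptyset)$ is the squared error of the truncated SVD. If $C$ consists of $r$ columns of $A$, the matrix $CC^+A$ already has rank at most $r$, so a free second factor causes no further loss. Hence $\varphi(\{1\})$ is the least value of $\|A-CC^+A\|^2$. Likewise, $\varphi(\{2\})$ is the least value of $\|A-AR^+R\|^2$ over the choices $R$ of $r$ rows, and $\varphi(\{1,2\})$ is the least squared CUR error. Theorem~\ref{tm:main} takes the following form.

\begin{Corollary}
Positive numbers $\alpha_{\mathrm{SVD}},\alpha_{\mathrm{col}},\alpha_{\mathrm{row}},\alpha_{\mathrm{CUR}}$ are these four squared errors, for some matrix and some rank, if and only if
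$$\alpha_{\mathrm{SVD}}\leq\min\{\alpha_{\mathrm{col}},\alpha_{\mathrm{row}}\},\qquad
\max\{\alpha_{\mathrm{col}},\alpha_{\mathrm{row}}\}\leq\alpha_{\mathrm{CUR}}\leq\alpha_{\mathrm{col}}+\alpha_{\mathrm{row}}.$$
\end{Corollary}

The last inequality is the usual step from column selection to CUR, as in~\cite[Corollary 2]{CK}. The values $(1,1,1,2)$ show that it can be an equality for the best CUR approximation even when columns alone, and rows alone, are exactly as accurate as the SVD.

\end{document}
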